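# Irrevocable Feature Selection on Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feature selection algorithm on a data stream must keep revising its choice, and every feature it ever chooses has to be collected and stored. We show that it never needs to withdraw a choice. Take any evaluation criterion that is a sum of nonnegative per-feature costs, and suppose that $\mathrm{poly}(1/\varepsilon)\cdot D$ weighted features preserve it in the batch setting, under every initial weighting. Then a simple online algorithm, which knows neither $D$ nor the future and never drops a feature, preserves the criterion at every timestep with $\mathrm{poly}(1/\varepsilon)\cdot D$ features in total, in expectation. No logarithm of $D$, of the dimension, or of the stream length is lost. For the ridge-regularized affinity matrix with effective dimension $r$, the total is $O(r/\varepsilon^2)$, which is optimal even offline. Both bounds persist when an adaptive adversary reweights the features at every timestep. Deterministic algorithms need $\Omega(r^2)$ features.

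## 1. INTRODUCTION

Huang et al. [14] rank the features of a data stream by ridge regression on a matrix sketch, and they judge the result by clustering on the top $h$ features. Their last experiment concerns storage. Since the top set drifts, one apparently has to record every feature. They observed that tracking a small multiple of $h$ features loses little accuracy.

This suggests a general question. Suppose $h$ features would suffice if the whole stream were known in advance. Can one serve every timestep while committing to only $O(h)$ features over the entire stream?

Known methods fall short even for quadratic criteria. The batch method of Batson, Spielman and Srivastava [5] preserves a rank-$r$ Gram matrix with $O(r/\varepsilon^2)$ features, but one new point can change all of its choices. Independent sampling can reuse its choices [3, 17], but it needs $\Theta(r\log r/\varepsilon^2)$ of them. For a general criterion, a batch theorem may only assert that a good subset exists, with no sampling scheme to adapt. We answer the question positively for all such criteria with one algorithm.

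**Our Techniques.** When the current features are inadequate, convex duality provides a certificate. The algorithm draws one new feature from the positive part of that certificate. To analyze it, we generate the draws with exponential clocks and build a hypothetical batch solution from the binary digits of the same clocks. This solution must preserve the positive part of every possible certificate, which is a nonlinear requirement. Our main tool is a lemma that meets it by occasionally declining to flip a coin.

The results are as follows.

(a) **Every criterion.** A batch bound of $D/\varepsilon^c$, valid for all accuracies and initial weights, implies an irrevocable streaming bound of $O(D/\varepsilon^b)$ for every fixed $b>c+2$ (Theorem 3.1(i)). For instance, $O_\varepsilon(r)$ features preserve the $\ell_1$ norm on the span of a rank-$r$ stream.

(b) **Optimal size for ridge criteria.** A two-sided approximation with error $\varepsilon$ takes $O(r/\varepsilon^2)$ features (Theorem 3.1(ii)). This yields guarantees for all $k$-means costs (Section 5.1), and a version with storage linear in the dimension (Section 5.3).

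(c) **Arbitrary drift in feature weights.** The same bounds hold if the features are reweighted or switched off adaptively. In particular, one set of $O(r/\varepsilon^2)$ terms serves all $2^m$ sub-sums of a sum of $m$ rank-one positive semidefinite matrices (Section 5.2).

## 2. PRELIMINARIES

**Notation.** There are $m$ features. The points seen up to time $t$ are the columns of $Y_{[t]}$. For vectors, $|y|$, the positive part $y^+$ and the product $x\circ y$ are entrywise, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean and spectral norms. For $K\succeq0$, let $\mathcal E(K)=\{K^{1/2}z:\|z\|\le1\}$. If $K'\preceq K$, then $\mathcal E(K')\subseteq\mathcal E(K)$.

We use the following result of Kyng, Luh and Song.

**THEOREM 2.1** ([15], Lemma 2.8, Propositions 3.3 and 5.4, and the proof of Proposition 4.1). *Let $g_1,\dots,g_n$ be independent, centered and finitely supported. Let $Z_i\in\mathbf R^{m\times m}$ be positive semidefinite of rank at most one. Put $X=\sum_i g_iZ_i$, $\rho^2=\|\sum_i\mathrm{Var}(g_i)Z_i^2\|$, and*
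$$q_i(x)=\mathbb E[\det(x^2I-X^2)\mid g_1,\dots,g_i].$$
*Every $q_i$ is real-rooted, and the roots of $q_0$ lie in $[-4\rho,4\rho]$. Given $g_1,\dots,g_{i-1}$, the possible polynomials $q_i$ have a common interlacing, and one of them has largest root at most that of $q_{i-1}$.*

**Noise.** Let $\zeta$ have the logistic density $f(t)=\frac14\operatorname{sech}^2(t/2)$ and distribution function $\Phi$. Note that $|(\ln f)'|\le1$. A *noise variable* is $\zeta$ plus an independent uniform sign, and a *noise vector* has independent such entries. A noise variable $g$ satisfies
$$\mathrm{Var}(g)\le5,\qquad \Pr[|g|>L+1]\le2e^{-L},\qquad \mathbb Ee^{\gamma g}=\frac{\pi\gamma\cosh\gamma}{\sin\pi\gamma}\le e^{3\gamma^2}\quad(|\gamma|\le\tfrac12).\tag{1}$$

Its density $\frac12(f(t+1)+f(t-1))$ is log-concave. To check this, put $u_\pm=(t\pm1)/2$. The second derivative of the log-density is a weighted mean of the numbers $-\frac12\operatorname{sech}^2u_\pm$, plus a variance of the numbers $\tanh u_\pm$. That variance is at most
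$$\tfrac14\sinh^2(1)\operatorname{sech}^2u_+\operatorname{sech}^2u_-\le\tfrac12\min_\pm\operatorname{sech}^2u_\pm .$$
Anderson's inequality [2] therefore applies: a noise vector is at least as likely to lie in a symmetric convex set as in any translate of it.

## 3. IRREVOCABLE SELECTION ON STREAMS

### 3.1 Problem Formulation

A *test* is a vector $p\in\mathbf R^m_{\ge0}$ with $\langle\mathbf 1,p\rangle\le1$. Typically $p_j$ is the share of feature $j$ in the cost of some model. In that case $\langle\mathbf 1,p\rangle=1$, and the errors below are relative errors. A *criterion* is a nonempty compact set $P$ of tests. Define
$$F_P=\operatorname{conv}(P\cup-P),\qquad \nu_P(x)=\max_{p\in P}|\langle x,p\rangle|=\max_{y\in F_P}\langle x,y\rangle .$$
By convexity,
$$\langle w,|y|\rangle\le\nu_P(w)\qquad\text{for all }w\ge0,\ y\in F_P.\tag{2}$$

Fix $\varepsilon\in(0,1)$. At time $t$ the algorithm receives a criterion $P_t$ and a target $x_t\in[0,1]^m$. Ordinary feature selection is the case $x_t=\mathbf 1$. It must output a set $S_t\supseteq S_{t-1}$ and weights $w_t\ge0$ supported on $S_t$, with
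$$\nu_{P_t}(w_t-x_t)\le\varepsilon.\tag{3}$$
Weights may change, but features are never removed.

To bound $|S_T|$, we assume that $P_1,\dots,P_T$ lie in a criterion $P$ that does not depend on the algorithm's coins. For a stream fixed in advance, $P$ can be their union. The algorithm knows neither $P$ nor $T$. Subject to $P_t\subseteq P$, the inputs may depend on all earlier outputs.

We treat two classes of criteria.

**Sparsifiable criteria.** Let $D\ge1$ and $c\ge0$. Call $P$ *$(D,c)$-sparsifiable* if, for every $x\ge0$ and $\eta\in(0,\frac12]$, some $x'\ge0$ supported on at most $D\eta^{-c}$ elements of $\operatorname{supp}x$ satisfies
$$|\langle x'-x,p\rangle|\le\eta\langle x,p\rangle\qquad\text{for all }p\in P.$$
This is the usual form of a batch sparsification or coreset theorem.

**Ridge criteria.** Let $0\preceq K\preceq I$ have diagonal $\tau$, and let $r\ge\max(1,\operatorname{tr}K)$. Put $P_K=\{z\circ z:z\in\mathcal E(K)\}$. If $v_j$ is the $j$th column of $K^{1/2}$, then $\nu_{P_K}(x)=\|\sum_jx_jv_jv_j^\top\|$. A *ridge criterion of dimension $r$* is a set $P_K\cup U$, where $U$ is a finite set of nonnegative vectors that is totally ordered entrywise and has largest element $\tau/r$.

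The main example is $K_t=M_t(M_t+\alpha I)^{-1}$, where $M_t=Y_{[t]}Y_{[t]}^\top$. For $\alpha=0$, take the projection onto the span of the points. These matrices increase with $t$, and $\operatorname{tr}K_t$ is the *effective dimension*. Let $G_t=Y_{[t]}^\top Y_{[t]}$ be the affinity matrix. With $P_t=P_{K_t}$ and $x_t=\mathbf 1$, condition (3) reads
$$-\varepsilon(G_t+\alpha I)\preceq Y_{[t]}^\top\operatorname{diag}(w_t)Y_{[t]}-G_t\preceq\varepsilon(G_t+\alpha I).\tag{4}$$

### 3.2 Motivation and Framework

For any set $S$, the minimax theorem gives
$$\inf_{w\ge0,\ \operatorname{supp}w\subseteq S}\nu_{P_t}(x_t-w)=\max\{\langle x_t,y\rangle:\ y\in F_{P_t},\ y_j\le0\text{ for all }j\in S\}.$$
A *certificate* is a vector $y$ that is feasible on the right and has $\langle x_t,y\rangle\ge\varepsilon/2$. So either weights satisfying (3) exist on $S$, or a certificate exists. If both exist, the algorithm may use either.

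> **Algorithm 1: CertificateSelect** (update at time $t$)
>
> **Input:** $P_t$, $x_t$, and the current set $S$ (initially empty)
>
> **Output:** $S_t$ and $w_t$
>
> 1. Find either weights $w$ on $S$ satisfying (3), or a certificate $y$.
> 2. If weights were found, return $S$ and $w$.
> 3. Draw $j$ with probability $y_j^+/\langle\mathbf 1,y^+\rangle$, add it to $S$, and go to Step 1.

Each draw adds a new feature, so the algorithm always terminates and always meets (3). Only the size of $S$ needs analysis. Step 1 is a linear program when $P_t$ is listed explicitly, and a semidefinite program of polynomial size for ridge criteria. The algorithm never calls a batch sparsifier.

The analysis uses one property of $P$.

**DEFINITION.** Let $D,b\ge1$ and $\theta(n)=(D/n)^{1/b}$. Call $P$ *$(D,b)$-regular* if the following holds for every $w\ge0$ with $\nu_P(w)\le2$ and support size $n\ge D$. There is a set $A\subseteq\operatorname{supp}w$ with $|A|\ge n/2$ such that a noise vector $g$ on $A$, extended by zero, satisfies
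$$\Pr[\nu_P(g\circ w)\le\theta(n)]\ge\exp(-2^{-15}\theta(n)^2n).\tag{5}$$

### 3.3 Regularity of the Two Classes

**LEMMA 3.1.** *If $P$ is $(D,c)$-sparsifiable and $b>c+2$, then $P$ is $(CD,b)$-regular for a constant $C=C(b,c)$.*

*Proof.* Let $w$ have support $A$ of size $n\ge CD$, where $C\ge2$, and let $\nu_P(w)\le2$. Put
$$\theta=(CD/n)^{1/b},\quad L=\ln(en/D),\quad B=L+1,\quad \eta=\theta/(6B),\quad s=D\eta^{-c}.$$
For $x\in[0,1]^A$, sparsify $x\circ w$ with accuracy $\eta$. The result $x'$ has at most $s$ nonzero entries, all in $A$. It satisfies $\nu_P(x'-x\circ w)\le2\eta$ and $\nu_P(x')\le3$.

There are at most $e^{sL}$ possible supports. On each support, the standard volume argument covers the $\nu_P$-ball of radius 3 by $(7/\eta)^s$ balls of radius $\eta$. Hence $\{x\circ w:x\in[0,1]^A\}$ is covered by $e^{sL}(7/\eta)^s$ balls of radius $3\eta$. After scaling and translating, the same number of balls of radius $6B\eta=\theta$ cover $\{x\circ w:x\in[-B,B]^A\}$.

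By (1), $g\in[-B,B]^A$ with probability at least $(1-D/n)^n\ge e^{-2D}$. Applying Anderson's inequality to the most likely ball gives $\Pr[\nu_P(g\circ w)\le\theta]\ge e^{-\kappa}$, where
$$\kappa=2D+sL+s\ln(7/\eta)=O_c(D\theta^{-c}L^{c+1}).$$
Since $n=CD\theta^{-b}$,
$$\frac{\kappa}{\theta^2n}=O_c\!\left(C^{-1}\theta^{\,b-c-2}\big(1+\ln C+b\ln(1/\theta)\big)^{c+1}\right).$$
As $C\to\infty$, this tends to zero uniformly over $\theta\in(0,1]$. ∎

Ridge criteria admit a sharper estimate. Akbas and Sra [1] use determinant weights to prove small-ball bounds of this kind for Gaussian and sign coefficients. We derive the version we need from Theorem 2.1.

**LEMMA 3.2.** *Let $X$ and $\rho$ be as in Theorem 2.1, but allow any independent centered $g_i$ of finite variance. If $\theta>0$ and $\theta\ge8\rho$, then*
$$\Pr[\|X\|\le\theta]\ge\exp(-2\,\mathbb E\operatorname{tr}X^2/\theta^2).$$

*Proof.* First assume finite supports. Call $q_i$ *good* if all its roots are below $\theta$. Then $q_0$ is good.

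Suppose $q_{i-1}$ is good. One possible $q_i$ is then good, so all roots of the common interlacer are below $\theta$. A possible $q_i$ that is not good therefore has exactly one root in $[\theta,\infty)$, and so $q_i(\theta)\le0$. Discarding these outcomes can only increase the conditional mean of $q_i(\theta)$. By induction,
$$q_0(\theta)\le\mathbb E\big[\det(\theta^2I-X^2)\,1_{\|X\|<\theta}\big]\le\theta^{2m}\Pr[\|X\|\le\theta].$$
Write $q_0(x)=\prod_{i=1}^m(x^2-a_i^2)$. Comparing coefficients gives $\sum a_i^2=\mathbb E\operatorname{tr}X^2$. Also $a_i^2\le\theta^2/4$, so $1-a_i^2/\theta^2\ge e^{-2a_i^2/\theta^2}$. This proves the bound.

In general, approximate each $g_i$ by its conditional expectations on finer and finer finite partitions. Their variances are at most $\mathrm{Var}(g_i)$. The event is closed, so the bound passes to the limit. ∎

**LEMMA 3.3.** *A ridge criterion of dimension $r$ is $(2^{16}r,2)$-regular.*

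*Proof.* Here $\theta=256\sqrt{r/n}$. Put $Z_j=w_jv_jv_j^\top$. The hypothesis $\nu_P(w)\le2$ gives $\sum Z_j\preceq2I$. Through the test $\tau/r$, it also gives $\sum\operatorname{tr}Z_j\le2r$. Let $A$ consist of the indices in the support with $\operatorname{tr}Z_j\le4r/n$, so that $|A|\ge n/2$.

For $X=\sum_{j\in A}g_jZ_j$ we have $\rho^2\le40r/n$ and $\mathbb E\operatorname{tr}X^2\le40r^2/n$. Lemma 3.2 gives $\Pr[\|X\|\le\theta]\ge e^{-r}$.

It remains to bound $H=\max_{u\in U}|\langle u,g\circ w\rangle|$. Put $a_j=w_j\tau_j/r$. On $A$ we have $a_j\le4/n$ and $\sum a_j^2\le8/n$. Moreover,
$$\langle u,g\circ w\rangle=\int_0^1\sum_{j\in A:\ u_j\ge s\tau_j/r}g_ja_j\,ds .$$
For fixed $s$, the index sets are nested as $u$ varies. Take $\gamma=\sqrt{rn}$, so that $\gamma a_j\le\frac12$. Jensen's inequality, Lévy's maximal inequality and (1) give
$$\mathbb Ee^{\gamma H}\le4\exp\Big(3\gamma^2\sum_{j\in A}a_j^2\Big)\le4e^{24r}.$$
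Since $\gamma\theta=256r$, we get $\Pr[H>\theta]\le4e^{-232r}$. The probability in (5) is thus at least $e^{-r}-4e^{-232r}\ge e^{-2r}$, as required. ∎

### 3.4 Theoretical Analysis (Bounding $|S_T|$)

**Controlling Absolute Values.** The next lemma turns an unlikely event about linear forms into a certain event about their absolute values. It is essential that the coins of skipped coordinates stay unread.

**LEMMA 3.4.** *Let $F\subset\mathbf R^n$ be compact with $F=-F$, and let $0<\theta\le1$. Suppose a noise vector satisfies $\Pr[\max_{y\in F}\langle g,y\rangle\le\theta]\ge e^{-\kappa}$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. There is a rule that visits $j=1,\dots,n$ and decides, from the signs read so far, whether to read $\sigma_j$ or skip it. The skipped set $J$ has $\mathbb E|J|\le2^{13}\kappa/\theta^2$, and every outcome satisfies*
$$\Big|\sum_{j\notin J}\sigma_j|y_j|\Big|\le\theta+\theta\|y\|_1\qquad\text{for all }y\in F.\tag{6}$$

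*Proof.* We maintain two vectors $c^+,c^-\in\mathbf R^n$, initially zero. We also maintain an auxiliary vector $g$ with independent entries, independent of $\sigma$. Each entry is either *full* (a noise variable) or *reduced* (a copy of $\zeta$), and initially all are full. Define two potentials
$$\Psi^\pm=\Pr_g\big[\langle c^\pm,|y|\rangle+\langle g,y\rangle\le\theta\ \text{ for all }y\in F\big].$$
At coordinate $j$ we make one of two moves.

- *Read:* set $c_j^\pm=\pm\sigma_j-\theta$ and make $g_j$ reduced.
- *Skip:* set $c_j^\pm=-\theta$ and leave $g_j$ full.

Consider either potential $\Psi$, with vector $c$, just before step $j$. Fix the noise in the other coordinates. Since $c_j=0$, the admissible values of $g_j$ form a closed interval $[l,u]$, which may be empty or unbounded.

Suppose the interval is nonempty and we set $c_j=-s$, where $s$ has either sign. Then every $t$ with $l-s\le t\le u+s$ is admissible:

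- If $s\ge0$, choose $t_0\in[l,u]$ within $s$ of $t$. Then $ty_j-s|y_j|\le t_0y_j$.
- If $s<0$, both $t+s$ and $t-s$ lie in $[l,u]$, and $ty_j-s|y_j|=\max_\pm(t\pm s)y_j$.

Averaging over the other coordinates, define
$$V(s)=\mathbb E\big[(\Phi(u+s)-\Phi(l-s))\,1_{[l,u]\ne\emptyset}\big].$$
With $c_j=-s$ and reduced noise, the potential is at least $V(s)$. This includes the case $l-s>u+s$, where the integrand is negative. With full noise, averaging over the sign inside $g_j$ and regrouping the four values of $\Phi$ shows that the potential is at least $\frac12(V(s+1)+V(s-1))$. At $s=0$ this expression equals $\Psi$.

Put $\beta=V'(0)/\Psi\ge0$. Because $|(\ln f)'|\le1$ and $e^2<8$,
$$\beta\Psi/8\le V'(s)\le8\beta\Psi\qquad(|s|\le2).$$
Consequently,
$$\frac{V(\theta+1)+V(\theta-1)}2\ge\Psi\Big(1+\frac{\theta\beta}8\Big),\qquad 0\le\frac{V(\theta+1)-V(\theta-1)}2\le8\beta\Psi.\tag{7}$$

The rule reads $\sigma_j$ if $\beta\le\theta/256$ for both potentials, and skips it otherwise.

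If it reads, (7) gives
$$V(\theta+1)V(\theta-1)\ge\Psi^2(1+\theta\beta/4-64\beta^2)\ge\Psi^2 .$$
The two factors have positive sum and product, so both are positive. They are lower bounds for the new potential under the two values of $\sigma_j$. Thus each potential stays positive, and its logarithm does not decrease in expectation.

If it skips, (7) shows that neither potential decreases and that one grows by a factor of at least $1+\theta^2/2048$. So $\ln\Psi^++\ln\Psi^-$ increases by at least $2^{-12}\theta^2$. This sum is initially at least $-2\kappa$ and never exceeds zero. Hence $\mathbb E|J|\le2^{13}\kappa/\theta^2$.

At the end both potentials are positive. For each of them, some value of $g$ satisfies the defining inequality for all $y\in F$. Averaging the inequalities for $y$ and $-y$ removes $g$ and leaves $\langle c^\pm,|y|\rangle\le\theta$. This is (6). ∎

**Building a Batch Solution from Clocks.**

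**PROPOSITION 3.5.** *Let $P$ be $(D,b)$-regular, and put $n_0=\lceil D(12000\,b/\varepsilon)^b\rceil$. Let $\xi_1,\dots,\xi_m$ be independent exponential variables of mean 1. There are an event $\mathcal G$ of probability at least $3/4$ and a vector $\hat w\ge0$, both determined by $\xi$, such that $\mathbb E[\langle\hat w,\xi\rangle1_{\mathcal G}]\le2n_0$. On $\mathcal G$, the vector $\hat w$ has at most $n_0$ nonzero entries and*
$$|\langle\hat w-\mathbf 1,y^+\rangle|\le\varepsilon/4\qquad\text{for all }y\in F_P.\tag{8}$$

*Proof.* The binary digits of the uniform variables $1-e^{-\xi_j}$ are independent fair coins. Start from $w=\mathbf 1$ and proceed in stages. Let $n$ be the current support size.

If $n\le n_0$, stop with success. Otherwise add $3\theta(n)$ to a running total, and stop with failure if the total exceeds $\varepsilon/4$. If we have not stopped, take $A$ from the definition of regularity and apply Lemma 3.4 to
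$$\{(w_jy_j)_{j\in A}:y\in F_P\}.$$
Whenever the rule reads $\sigma_j$, use the next unread digit of $1-e^{-\xi_j}$, with digit 0 meaning $+1$. Then replace $w_j$ by $(1+\sigma_j)w_j$. Let $\hat w$ be the final vector and $\mathcal G$ the event of success.

*Accuracy.* If $\nu_P(w)\le2$, then by (2) and (6) a stage changes each $\langle w,|y|\rangle$ by at most $3\theta(n)$. Every test satisfies $p=|p|$. So by induction $\nu_P(w-\mathbf 1)\le\varepsilon/4$ and $\nu_P(w)\le2$ throughout, which justifies each use of regularity. At the end, $\langle\hat w-\mathbf 1,|y|\rangle$ and $\langle\hat w-\mathbf 1,y\rangle$ are both at most $\varepsilon/4$ in absolute value. Since $y^+=(|y|+y)/2$, we obtain (8).

*Success probability.* In each stage $\mathbb E|J|\le n/4$. So in expectation at least $n/4$ coins are read and at least $n/8$ coordinates become zero. By Markov's inequality, the support falls to at most $15n/16$ with probability at least $1/15$. Hence the expected number of stages begun with $n\in(n_0(16/15)^i,\,n_0(16/15)^{i+1}]$ is at most 15. The expected final total is at most
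$$45\,\theta(n_0)\sum_{i\ge0}(15/16)^{i/b}\le720\,b\,\theta(n_0)\le\varepsilon/16 .$$
Failure therefore has probability at most $1/4$.

*Cost.* Condition on all digits read. If $\hat w_j=1$, no digit of coordinate $j$ was read, and $\xi_j$ still has mean 1. If $\hat w_j=2^i$ with $i\ge1$, then $1-e^{-\xi_j}\le2^{-i}$, so $\hat w_j\xi_j\le2$. Summing over at most $n_0$ coordinates gives the bound. ∎

**Putting it all Together.**

**THEOREM 3.1.** *In the model of Section 3.1, CertificateSelect satisfies (3) at every timestep with certainty. Moreover, $\Pr[|S_T|\ge iN]\le2^{-i}$ for every integer $i\ge1$, and hence $\mathbb E|S_T|\le2N$, where:*

*(i) $N=O_{b,c}(D/\varepsilon^b)$ if $P$ is $(D,c)$-sparsifiable and $b>c+2$;*

*(ii) $N=O(r/\varepsilon^2)$ if $P$ is contained in a ridge criterion of dimension $r$.*

*If the algorithm starts from a nonempty set, the same bounds hold for the number of features added.*

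*Proof.* By Lemmas 3.1 and 3.3 we may assume that $P$ is regular, enlarging it in case (ii). Take $n_0$ from Proposition 3.5 and put $N=64n_0$. It suffices to show that, after any history, the probability of $N$ further draws is at most $1/2$.

We simulate these draws with fresh clocks $\xi_j$ and loads $h_j$, initially zero. Let $\pi^{(i)}$ be the distribution used in the $i$th draw. It vanishes on the current set $S$. Raise every load at rate $\pi^{(i)}_j$ until some $j\notin S$ reaches $h_j=\xi_j$, and select that $j$. Let $d_i$ be the time this takes.

By memorylessness, given the past, the selected feature has law $\pi^{(i)}$ and $d_i$ is exponential with mean 1. The simulation is therefore exact, and the $d_i$ are independent. If fewer than $N$ draws occur, pad the sequence $d_i$ with independent exponentials.

Let $\hat w$ and $\mathcal G$ be obtained from the same clocks. Every certificate $y$ lies in $F_P$ and has $\langle\mathbf 1,y^+\rangle\ge\langle x_t,y\rangle\ge\varepsilon/2$. On $\mathcal G$, inequality (8) thus gives $\langle\hat w,\pi^{(i)}\rangle\ge\frac12$ for every draw, however the certificates were chosen. Loads never exceed clocks. So if $\mathcal G$ holds and $N$ draws occur, then
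$$\frac12\sum_{i=1}^Nd_i\le\sum_{i=1}^Nd_i\langle\hat w,\pi^{(i)}\rangle=\langle\hat w,h\rangle\le\langle\hat w,\xi\rangle .$$
By Markov's and Chebyshev's inequalities, the probability of $N$ draws is at most
$$\Pr[\mathcal G^c]+\Pr[\mathcal G,\ \langle\hat w,\xi\rangle>16n_0]+\Pr\Big[\sum_{i\le N}d_i\le N/2\Big]\le\frac14+\frac18+\frac4N<\frac12 .\qquad∎$$

### 3.5 Discussion on Optimality

Part (ii) is optimal up to a constant once $r$ exceeds a constant multiple of $\varepsilon^{-2}$. Indeed, every spectral sparsifier of the complete graph on $r+1$ vertices then has $\Omega(r/\varepsilon^2)$ edges [5, Section 4]. Randomization is also necessary.

**PROPOSITION 3.6.** *Let $r$ be even and let $m\ge r^2$ be a power of two. Every deterministic algorithm that maintains (4) with $\alpha=0$ and $\varepsilon=\frac12$ selects at least $r^2/24$ features on some stream of $r$ unit vectors.*

*Proof.* Here (4) says that $\sum_jw_jz_j^2\in[\frac12,\frac32]$ for every unit vector $z$ in the span of the points. First send $r/2$ normalized columns of a Hadamard matrix. For each $j$, their span contains a unit vector with $z_j^2=r/(2m)$. From then on, every weight is at most $3m/r$.

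In each of the next $r/2$ steps, send the normalized indicator of the complement of $S$. If $|S|\ge m/2$, we are already done. Otherwise this point requires weight at least $m/4$ outside $S$, and hence at least $r/12$ new features. ∎

The same adversary defeats randomized algorithms if new points may depend on the selected features. So the assumption that $P$ is independent of the coins cannot be dropped.

## 4. RELATED WORK

Batch feature selection for $k$-means has provable guarantees [6, 8], with $O(k/\varepsilon^2)$ features in [8]. Ridge leverage scores, and their estimation from Frequent Directions, appear in [9].

The closest work to our model is sequential sampling for least squares in nested spaces [3, 17]. It treats the quadratic criterion and uses order $r\log r$ samples. Dolbeault and Chkifa [7] reach a linear budget for one fixed space and note that their procedure is not hierarchical. Online row sampling [10, 13] is the transposed problem: there the selectable items arrive online, whereas here the tests do. We know of no published reduction from general batch sparsification to our model.

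Several ingredients of the proof have precedents. Repeated halving is used by Talagrand [19]. Reis and Rothvoss [18] obtain linear-size $\ell_1$ sparsifiers from lower bounds on the measure of a convex set of weight perturbations. Lemma 3.4 can be viewed as a small-ball counterpart of the contraction principle [16], and its coordinatewise modification of a convex set is in the spirit of Banaszczyk [4]. Bounding a linear program with exponential costs through memorylessness goes back to Dyer, Frieze and McDiarmid [11].

## 5. APPLICATIONS

Throughout this section the data stream is fixed in advance and unknown to the algorithm.

### 5.1 Norms and Clustering

Reis and Rothvoss [18] show that, for any $r$-dimensional subspace of $\mathbf R^m$, some $O(r\eta^{-2}\log(1/\eta))$ weighted coordinates preserve the $\ell_1$ norm within $1\pm\eta$. Rescaling coordinates accommodates arbitrary initial weights. So the tests $|z|/\|z\|_1$, for nonzero $z$ in the span of a rank-$r$ stream, form an $(O_c(r),c)$-sparsifiable criterion for every $c>2$. By Theorem 3.1(i), for any fixed $b>4$, an expected total of $O(r/\varepsilon^b)$ features preserves the $\ell_1$ norm on the current span at all times.

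For clustering, let $\Delta_t$ be the squared Frobenius error of the best rank-$k$ approximation of $Y_{[t]}$. It is nondecreasing in $t$. Let $\Delta_*$ be its first positive value.

**COROLLARY 5.1.** *One can maintain nested feature sets and weights that preserve, at every time, the $k$-means cost of every partition of the points within a factor $1\pm\varepsilon$, with*
$$\mathbb E|S_T|=O\big(k\varepsilon^{-2}(1+\log(\Delta_T/\Delta_*))\big).$$
*The logarithm is omitted if $\Delta_T=0$.*

*Proof.* The cost of a partition is $\operatorname{cost}(\Pi)=\operatorname{tr}((I-\Pi)G_t)\ge\Delta_t$, where $\Pi$ is the projection onto its cluster indicators. Let $E=Y_{[t]}^\top\operatorname{diag}(w_t)Y_{[t]}-G_t$. We must bound $\operatorname{tr}((I-\Pi)E)$.

While $\Delta_t=0$, use (4) with $\alpha=0$ and $r=k$. Afterwards, start a new epoch whenever $\Delta_t$ doubles, and choose $\alpha$ so that $k\alpha\le\Delta_t<2k\alpha$ during the epoch. Then $\operatorname{tr}K_t\le k+\Delta_t/\alpha\le3k$. Use the tests $P_{K_t}$ together with the diagonal of $K_t$ divided by $3k$. Within an epoch, these lie in one ridge criterion of dimension $3k$. So each epoch adds $O(k/\varepsilon^2)$ features in expectation.

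Put $\Gamma=G_t+\alpha I$. Condition (3) gives $\|\Gamma^{-1/2}E\Gamma^{-1/2}\|\le\varepsilon$ and $|\operatorname{tr}(\Gamma^{-1}E)|\le3k\varepsilon$. The eigenvalues of $\Gamma^{1/2}(I-\Pi)\Gamma^{1/2}-\alpha I$ are $-\alpha$, repeated $\operatorname{rank}\Pi$ times, and those of $G_t$ compressed to $\ker\Pi$. Its trace norm is therefore at most $k\alpha+\operatorname{cost}(\Pi)$. Hence
$$|\operatorname{tr}((I-\Pi)E)|\le\varepsilon(k\alpha+\operatorname{cost}(\Pi))+\alpha|\operatorname{tr}(\Gamma^{-1}E)|\le5\varepsilon\operatorname{cost}(\Pi).$$
Rescale $\varepsilon$. ∎

### 5.2 Stability under Drift

Theorem 3.1 lets an adversary change the target $x_t$ arbitrarily often after seeing the selected set. Its batch counterpart is the following.

**COROLLARY 5.2.** *In either case of Theorem 3.1, there is one set $S$ of at most $N$ features such that every $x\in[0,1]^m$ has weights $w\ge0$ on $S$ with $\nu_P(w-x)\le\varepsilon$. In particular, if $\sum_jv_jv_j^\top=I_r$, then nonnegative combinations of one set of $O(r/\varepsilon^2)$ terms approximate every sub-sum within $\varepsilon$ in spectral norm.*

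*Proof.* Take $S=\operatorname{supp}\hat w$ on the event $\mathcal G$. A certificate would have $\langle\hat w,y^+\rangle=0$ and $\langle\mathbf 1,y^+\rangle\ge\varepsilon/2$, contradicting (8). For the last claim, let $K$ be the Gram matrix of the $v_j$. ∎

The weights may use features with $x_j=0$. This is unavoidable, since $x$ may vanish on $S$.

Windows and forgetting factors on the points need no further features. Multiplying (4) on both sides by a diagonal contraction gives the guarantee for the reweighted points.

### 5.3 Efficient Storage

For ridge criteria, storing $M_t$ suffices and takes $O(m^2)$ numbers. A Frequent Directions sketch, as used in [14], makes the storage linear in $m$.

**PROPOSITION 5.3.** *Fix $\alpha>0$, $\delta\in(0,1)$ and a known bound $r\ge\max(1,\operatorname{tr}K_T)$. There is a one-pass algorithm that stores $O(m\ell)$ numbers between arrivals, where $\ell=O(r^4\varepsilon^{-6}\delta^{-1}\log^2(2/\delta))$, and has $\mathbb E|S_T|=O(r/\varepsilon^2)$. At any fixed time $t\le T$, it satisfies (4) with probability at least $1-\delta$.*

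*Proof.* Scale so that $\alpha=1$. Let $B_t$ be the $\ell$-column sketch, updated one point at a time, and put $Q_t=M_t-B_tB_t^\top$. The eigenvalues of $M_t$ beyond the first $\lceil2r\rceil$ sum to at most $2r$. The guarantees of [12] then show that $Q_t\succeq0$ increases with $t$, that $\|Q_t\|\le4r/\ell\le\varepsilon^2$, and that $\operatorname{tr}Q_t\le4r$.

Let $K_t'=B_tB_t^\top(B_tB_t^\top+I)^{-1}\preceq K_t$, and let $\Lambda_t$ be the diagonal part of $K_t'+Q_t$. Both can be computed from $B_t$ and the diagonal of $M_t$. Run CertificateSelect on $P_{H_t}$, where $H_t=(K_t'+\Lambda_t)/3$. Every $H_t$ is dominated by $(K_T+\operatorname{Diag}(K_T+Q_T))/3$, which has norm at most 1 and trace at most $2r$. Theorem 3.1(ii) gives the size bound.

Each $z\in\mathcal E(K_t)$ has norm at most 1 and lies in $\mathcal E(M_t)$. So $z=v+e$ with $v\in\mathcal E(B_tB_t^\top)$ and $e\in\mathcal E(Q_t)$. Then $\|e\|\le\varepsilon$ and $\|v\|\le2$. Since $\mathcal E(K_t')=\{B_ta:\|B_ta\|^2+\|a\|^2\le1\}$, we have $v\in\sqrt5\,\mathcal E(K_t')$.

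It follows that $(K_t)_{jj}\le6(\Lambda_t)_{jj}$, and hence $\Lambda_{t'}\preceq7\Lambda_t$ for $t'\le t$. A certificate at time $t'$ has $y_j\le(H_{t'})_{jj}\le5(\Lambda_t)_{jj}$. So each draw up to time $t$ picks $j$ with conditional probability at most $10(\Lambda_t)_{jj}/\varepsilon$. For any two different draws, with outcomes $j$ and $j'$, we get
$$\mathbb E\frac{(Q_t)_{jj'}^2}{(\Lambda_t)_{jj}(\Lambda_t)_{j'j'}}\le\frac{100\|Q_t\|_F^2}{\varepsilon^2}\le\frac{1600r^2}{\ell\varepsilon^2},$$
where the ratio counts as zero if either draw does not occur.

With probability at least $1-\delta/2$ there are only $O(r\varepsilon^{-2}\log(2/\delta))$ draws. By Markov's inequality and the choice of $\ell$, with probability at least $1-\delta$ these ratios sum to at most 1 over all ordered pairs in $S_t$. In that case $Q_t\preceq2\Lambda_t$ on the principal submatrix indexed by $S_t$.

Let $z'=v+e'$, where $e'$ is $e$ set to zero outside $S_t$. Then $e'\in\sqrt2\,\mathcal E(\Lambda_t)$, so $z'\in\sqrt{21}\,\mathcal E(H_t)$ and $|\langle w_t-\mathbf 1,z'\circ z'\rangle|\le21\varepsilon$. The vectors $z$ and $z'$ agree on $S_t$, and their squared norms differ by at most $3\varepsilon$. Thus (4) holds with $24\varepsilon$. Rescale $\varepsilon$. ∎

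## 6. CONCLUSION

At fixed accuracy, selecting features irrevocably costs only a constant factor over the batch bound, for every sparsifiable criterion. For ridge criteria the dependence on $\varepsilon$ is optimal as well.

The results have limits. For general criteria we lose a factor $\varepsilon^{-2-o(1)}$, and we do not know whether this is necessary. The algorithm is efficient only when Step 1 is. The constants and the exponents in Proposition 5.3 are large. Finally, we bound the number of features ever used, but we do not recover the earlier values of a feature that is selected late.
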